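\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\KL}{D_{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\err}{\varepsilon_{\kappa,d}}

\title{A R\'enyi entropy formula for the ELBO of the Bernoulli\\ Variational Autoencoder with constant variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study variational autoencoders (VAE) for binary data whose encoder variance does not depend on the input. The encoder mean and the decoder are arbitrary. For every distribution on $\{0,1\}^d$ and every latent dimension $\kappa$, we determine the optimal ELBO up to $O(\sqrt{\min\{\kappa,d\}\log d}+\log d)$. The optimal loss is the cost of the best two-part code whose first part is charged its R\'enyi entropy of order $\kappa/(\kappa+2)$. In the worst case, the constant variance costs $(1+o(1))\,d/e$ bits per observation if $\kappa=o(d)$, and it costs $o(d)$ if and only if $\kappa/d\to\infty$. We draw consequences for the choice of $\kappa$ and solve two examples.
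\end{abstract}

\section{Introduction}

The encoder of the Variational Autoencoder (VAE) of \citet{KW} has two outputs, a mean and a variance. The mean says where an observation lies in the latent space. It is less clear what is gained by letting the variance depend on the observation as well.

For binary data $x\in\{0,1\}^d$ and a decoder with a single sigmoid layer, \citet{SKS20} bound the evidence lower bound (ELBO) from below by the objective of a probabilistic principal component analysis (PCA). The encoder variance that maximizes their bound is the same for all inputs. They therefore disconnect the variance layer from the rest of the net, and they select the latent dimension $\kappa$ from the covariance eigenvalues. They also apply this architecture to deep nets, which their bound does not cover. This leaves open what ELBO a deep VAE with constant variance can reach, and how large its latent space has to be.

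We answer these questions for nets of unrestricted size. There are three contributions:
\begin{enumerate}
\item We give an interpretable formula for the optimal ELBO, valid for all data distributions and all $\kappa$ (theorem \ref{thm:main}). A constant variance turns Shannon entropy into R\'enyi entropy, and the latent dimension sets its order, $\kappa/(\kappa+2)$.
\item We find the worst-case price of the constant variance with its leading constant (theorem \ref{thm:price}). For every $\kappa=o(d)$ it is asymptotically $d/e$ bits. With an input-dependent variance, one latent dimension already brings the loss within $O(\log\log d)$ of the entropy.
\item We show that the latent dimension this architecture needs is governed by the spread of the information content of the observations. It can be much larger than $d$, and it cannot be read off the covariance matrix.
\end{enumerate}

The closest earlier results are the formulas of \citet{Dai18}, \citet{Lucas} and \citet{SKS20,SKS21}. They concern affine or linearized decoders. We know of no earlier formula for the optimal ELBO with constant variance and unrestricted nets.

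Section \ref{sec:back} reviews related work and compares the VAE with a two-part code. Section \ref{sec:theory} states and discusses the results, section \ref{sec:ex} treats two examples, and section \ref{sec:concl} concludes. All proofs are in the supplementary material.

\section{Background and related work}\label{sec:back}

Our question comes from the theory of autoencoders, and our tools come from coding theory.

\subsection{Related work: Autoencoder}

For an affine Gaussian decoder, the VAE reduces to the probabilistic PCA of \citet{TB}, and a constant encoder covariance is exactly optimal \citep{Dai18,Lucas}. \citet{SKS21} extend the quadratic approximation of \citet{SKS20} to exponential dispersion families. \citet{DW} analyse unrestricted Gaussian VAE with input-dependent variance and relate $\kappa$ to the dimension of a data manifold.

\citet{Ghosh} examine constant-variance VAE experimentally. \citet{BK} fix the variance in a related model and argue informally that this should matter little if the nets are flexible. For the ELBO with the standard prior, theorem \ref{thm:price} shows that it can matter at leading order. \citet{Alemi} read the ELBO as a rate plus a distortion, and \citet{Yu} describes the analogy between the encoder and a Gaussian channel.

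\subsection{Related work: Coding theory}

\citet{Campbell} shows that R\'enyi entropy is the optimal exponential average of code lengths. \citet{Arikan} proves the corresponding statement for moments of ranks, and \citet{AM} add a distortion. Lemma \ref{lem:renyi} restates the inequalities of Campbell and Ar{\i}kan.

To turn a VAE into a code we use the Poisson functional representation \citep{LE,LA}. \citet{Flamich} compress VAE latents by sampling methods of this kind. \citet{Hill} bound Campbell's cost of the Poisson representation by R\'enyi divergences, and we use the same moment argument. The new step is to show that, for a constant variance, the ordinary KL term of the ELBO controls a R\'enyi divergence of order $1+2/\kappa$.

To turn a code into a VAE we use random Gaussian codewords and threshold decoding, as is standard in channel coding \citep{PPV}. Energy-limited transmission of messages with unequal probabilities is studied by \citet{KPV}. The constant $1/e$ comes from a game that \citet{BS} solve in the context of monopoly pricing.

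\subsection{Comparison of two-part codes and Bernoulli VAE}\label{sec:comp}

Logarithms are natural. Let $X$ have distribution $P$ on $\{0,1\}^d$. For $p\in[0,1]^d$, the cross entropy loss is
\[
c(x,p):=-\sum_{j=1}^d\big(x_j\log p_j+(1-x_j)\log(1-p_j)\big)\in[0,\infty].
\]

A \emph{two-part code} assigns a label $U=U(X)$ to the observation and a prototype $p_u\in[0,1]^d$ to each label. It first describes $U$, and then describes $X$ at the cost $c(X,p_U)$. The best prototypes are $p_u=\E[X\mid U=u]$, for which $\E\,c(X,p_U)=\sum_jH(X_j\mid U)$. Here $H$ is the Shannon entropy.

A \emph{Bernoulli VAE} has an encoder $q_x=\Nor(\mu(x),\Sigma(x))$ on $\R^\kappa$ with $\Sigma(x)\succ0$, and a decoder $p:\R^\kappa\to[0,1]^d$. With $Z\sim q_X$, its \emph{loss} is the negative average ELBO,
\begin{equation}\label{eq:loss}
\E\big[\KL(q_X\,\|\,\Nor(0,I))+c(X,p(Z))\big].
\end{equation}
It has \emph{constant variance} if $\Sigma(x)=\Sigma$ for all $x$.

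Both objectives add the cost of a representation to a reconstruction error. To compare the first parts, put
\begin{equation}\label{eq:T}
t:=\frac2\kappa,\qquad \varphi(y):=e^y-1-y,\qquad
T_R(y):=R+\frac{e^{t(y-R)}-1}{t}=y+\frac{\varphi(t(y-R))}{t}.
\end{equation}
For a constant variance, the formula for the KL-divergence of Gaussians can be written as
\begin{equation}\label{eq:KL}
\KL(q_x\,\|\,\Nor(0,I))=T_R(\ell(x)),\qquad
R=-\tfrac12\log\det\Sigma,\qquad
\ell(x)=R+\frac\kappa2\log\frac{\tr\Sigma+\|\mu(x)\|^2}{\kappa}.
\end{equation}
Informally, $e^{\ell(x)}$ counts the copies of the noise that fit into the ball in which $q_x$ lives. So $\ell(x)$ acts as a code length, and the VAE pays an exponential function of it. The next section makes this precise.

\section{Theoretical results}\label{sec:theory}

We begin with the formula for the optimal ELBO. From it we derive the price of the constant variance and the consequences for the latent dimension.

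\subsection{Assumptions and formula for the optimal ELBO}

Let $d\ge2$ and $\kappa\ge1$. We make no assumption on $P$. If $P$ is an empirical distribution, then \eqref{eq:loss} is the training loss. If $P$ is the population, it is the expected test loss.

Let $\Lambda_\kappa(P)$ be the infimum of \eqref{eq:loss} over all maps $\mu$, all measurable decoders and all constant matrices $\Sigma\succ0$. Thus $\Sigma$ may be trained and need not be diagonal. Lower bounds on $\Lambda_\kappa(P)$ hold for every net and every training method. Conversely, ReLU nets of growing size approach the infimum: a decoder can be kept away from $0$ and $1$ at arbitrarily small cost, and can then be approximated in probability.

We write
\[
D:=d\log2,\qquad \err:=\sqrt{\min\{\kappa,d\}\log d}+\log d .
\]
The letter $C$ and the $O$-notation refer to absolute constants, which may change between occurrences. The ELBO is at most the log-likelihood, and the VAE may ignore its latent variable. Hence $H(P)\le\Lambda_\kappa(P)\le D$.

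The R\'enyi entropy of order $\alpha\in(0,1)$ is $H_\alpha(U):=\frac1{1-\alpha}\log\sum_u\Pr(U=u)^\alpha$. Define
\begin{equation}\label{eq:F}
F_\kappa(P):=\min_{U}\Big\{H_{\kappa/(\kappa+2)}(U)+\sum_{j=1}^dH(X_j\mid U)\Big\},
\end{equation}
where $U$ ranges over all functions of $X$.

\begin{theorem}\label{thm:main}
For all $d\ge2$, all $\kappa\ge1$ and all distributions $P$ on $\{0,1\}^d$,
\[
F_\kappa(P)-2\log(d+1)-5\;\le\;\Lambda_\kappa(P)\;\le\;F_\kappa(P)+C\err .
\]
The upper bound is achieved with $\Sigma$ a multiple of the identity.
\end{theorem}

We point out three features of this result.
\begin{enumerate}
\item The Gaussian distributions and the nets have disappeared from \eqref{eq:F}. The optimal loss is that of a clustering problem, and $\kappa$ enters only through the order of the entropy.
\item With Shannon entropy in place of R\'enyi entropy, the minimum in \eqref{eq:F} would be $H(P)$, attained at $U=X$. Up to the error term, the whole excess loss is caused by the change of order.
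\item For small $\kappa$ the R\'enyi entropy gives much weight to rare labels. Simple observations then pay for the resolution that complex ones require.
\end{enumerate}

The proof uses little about the cross entropy and gives the same formula for other observation models.

\begin{corollary}\label{cor:general}
Replace $c$ by any measurable loss with values in $[0,B]$, where $B\ge d$, on any set of decoder outputs. Then the optimal loss with constant variance equals
\[
\inf_{U,\,(p_u)}\big\{H_{\kappa/(\kappa+2)}(U)+\E\,c(X,p_U)\big\}+O\big(\sqrt{\min\{\kappa,d\}\log B}+\log B\big).
\]
\end{corollary}

This covers, for example, the squared error for images stored in $d$ bits. A weight $\beta$ on the KL term can be absorbed into $c$.

\subsection{The price of the change of net architecture}

We call $\Lambda_\kappa(P)-H(P)$ the \emph{price} of the constant variance. The next proposition justifies the name. It adapts two classical codes, interval coding and the integer code of \citet{Elias}.

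\begin{prop}\label{prop:free}
Let $\kappa=1$ and let $P$ be arbitrary.
\begin{enumerate}
\item[(a)] Some VAE with input-dependent variance has loss at most $H(P)+\frac12\log\log d+C$.
\item[(b)] If the prior $\Nor(0,1)$ is replaced by the density $\big(2(e+|z|)\log^2(e+|z|)\big)^{-1}$, some VAE with constant variance has loss at most $H(P)+C\log d$.
\end{enumerate}
\end{prop}

Part (a) extends to every $\kappa$ by leaving the other coordinates at the prior. The combination of a constant variance with the Gaussian prior behaves very differently. For $\gamma>0$ let
\begin{equation}\label{eq:w}
w(\gamma):=\sup_{h}\;\min_{0\le R\le1}\;\E\min\Big\{\frac\gamma2\,\varphi\Big(\frac{2(h-R)}{\gamma}\Big),\;1-h\Big\},
\end{equation}
where the supremum is over random variables $h$ with values in $[0,1]$.

\begin{theorem}\label{thm:price}
The worst-case price $\Gamma_{\kappa,d}:=\sup_P\big(\Lambda_\kappa(P)-H(P)\big)$ satisfies
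\[
D\,w(\kappa/D)-C\log d\;\le\;\Gamma_{\kappa,d}\;\le\;D\,w(\kappa/D)+C\err .
\]
The function $w$ is positive and nonincreasing, with $w(\gamma)\to1/e$ as $\gamma\to0$ and $4\gamma\,w(\gamma)\to1$ as $\gamma\to\infty$. In particular, as $d\to\infty$,
\[
\Gamma_{\kappa,d}=(1+o(1))\cdot
\begin{cases}
D/e, & \text{if }\kappa=o(d),\\[2pt]
D^2/(4\kappa), & \text{if }\kappa/d\to\infty\text{ and }\kappa=o\big(d^{3/2}/\sqrt{\log d}\big),
\end{cases}
\]
and $\Gamma_{\kappa,d}=o(d)$ if and only if $\kappa/d\to\infty$.
\end{theorem}

In the usual regime $\kappa\ll d$, the architecture can therefore waste about $37\%$ of the raw size of an observation, and asymptotically never more. Depth, width and additional training data do not reduce this amount.

The second regime also shows that the order in theorem \ref{thm:main} is the right one. An order $\kappa/(\kappa+a)$ would predict the price $aD^2/(8\kappa)$, which is correct only for $a=2$.

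\subsection{Optimal latent space size}

The quantity $-\log P(x)$ is the \emph{information content} of $x$. Its spread yields a sufficient latent dimension.

\begin{corollary}\label{cor:size}
\leavevmode
\begin{enumerate}
\item[(a)] Suppose that the information contents on the support of $P$ lie in an interval of length $s$. Then
\[
\Lambda_\kappa(P)-H(P)\le H_{\kappa/(\kappa+2)}(X)-H(X)+C\err\le\frac{s^2}{4\kappa}+C\err .
\]
\item[(b)] For every $P$ there is a distribution $P'$ with pairwise independent fair coordinates such that, for all $\kappa$,
\[
\Lambda_\kappa(P')-H(P')\ge\Lambda_\kappa(P)-H(P)-\log(2d).
\]
\end{enumerate}
\end{corollary}

By (a), the choice $\kappa\ge s^2/(4\delta)$ keeps the price below $\delta+C\err$. Proposition \ref{prop:strings} below gives simple data for which a quadratic dependence on the spread is necessary.

\citet{SKS20} admit only those eigenvalues of the covariance matrix of $4X$ that exceed $4$. This rule is exact for their lower bound. By (b), no rule based on this matrix can be right for deep nets in general. Indeed, all eigenvalues for $P'$ equal $4$. The same holds for the uniform distribution, which needs no latent variable at all. Yet $P'$ can have a price of order $d$ unless $\kappa\gg d$.

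\section{Examples}\label{sec:ex}

The simulated data of \citet{SKS20} have $40$ dependent coordinates, and all others are independent fair bits. Their price is thus at most $D-H(P)\le40\log2$, whatever $d$ is. We consider two other kinds of data, for which the theory gives explicit answers without simulation.

\subsection{Data generation}

\emph{Strings of varying length.} Let $d=2n$. Draw a length $L\in\{0,\dots,n\}$ from any distribution, and then $L$ independent fair letters $A_1,\dots,A_L\in\{0,1\}$. We use one-hot encoding and pad with zeros:
\[
X=(A_1,1-A_1,\dots,A_L,1-A_L,0,\dots,0).
\]
This is a simple model for sentences or molecule strings.

\emph{Pure noise.} Draw $N\le2^d$ training points independently and uniformly from $\{0,1\}^d$. Every VAE has expected test loss at least $D$ on these data, so a training loss far below $D$ is over-fitting.

\subsection{Results for strings of varying length}

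Define the Huber-type function
\[
\psi_\kappa(y):=\begin{cases}\frac\kappa2\,\varphi(2y/\kappa),& y\le\frac\kappa2\log2,\\[2pt] y-\kappa\,(\log2-\frac12),& y>\frac\kappa2\log2.\end{cases}
\]

\begin{prop}\label{prop:strings}
For strings of varying length and every $\kappa$,
\[
\Lambda_\kappa(P)-H(P)=\min_{R\in\R}\E\,\psi_\kappa(L\log2-R)+O(\err).
\]
\end{prop}

We have $\big|\psi_\kappa(y)-|y|\big|\le\kappa/2$. So, up to $O(\kappa+\log d)$, the price in bits is the mean absolute deviation of the length from its median. If $L$ is uniform and $\kappa=o(d)$, the entropy is asymptotically $n/2$ bits and the optimal loss is $3n/4$ bits. For $\kappa/d\to\infty$, the minimum in the proposition is $(1+o(1))\operatorname{Var}(L\log2)/\kappa$.

\subsection{Results for pure noise}

\citet{SKS20} do not train $\Sigma$. They freeze it at the diagonal of a matrix with eigenvalues $4/\max\{\lambda_j,4\}$, where the $\lambda_j\le4d$ are covariance eigenvalues. Hence their choice has $\det\Sigma\ge d^{-\kappa}$. They observe less over-fitting with this choice. On pure noise this can be proved for nets of any size.

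\begin{prop}\label{prop:noise}
Let $Cd^4(2d)^\kappa\le N\le2^d$. With probability at least $1-e^{-d^2}$, every VAE with constant variance and $\det\Sigma\ge d^{-\kappa}$ has training loss at least $D-C\log d$ on pure noise.
\end{prop}

By proposition \ref{prop:free}, the ordinary VAE can reach the training loss $\log N+\frac12\log\log d+C$ on the same points. The frozen variance thus prevents memorization. The same fact limits what it can represent: if $N$ is the smallest admissible number and these points form the population, the loss exceeds the entropy by $D-O(\kappa\log d)$.

\section{Conclusion and possible extensions}\label{sec:concl}

A Bernoulli VAE with constant variance performs like the best two-part code under R\'enyi entropy of order $\kappa/(\kappa+2)$. The architecture loses little if all observations carry about the same amount of information. Otherwise it can lose a constant fraction of $d$. An input-dependent variance, a heavy-tailed prior, or a latent dimension much larger than $d$ each remove this loss at leading order.

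Our results concern optimal values. The nets in the upper bounds may be exponentially large, and we say nothing about whether training finds them. For $\kappa$ of order $d^{3/2}/\sqrt{\log d}$ or larger, theorem \ref{thm:price} gives only the upper bound $O(\sqrt{d\log d})$. It would be useful to estimate \eqref{eq:F} on real data.

\appendix
\section{Supplementary Material}

Throughout, $t=2/\kappa\le2$ and $\alpha=\kappa/(\kappa+2)=1/(1+t)$. We often use $\sum_{u\le2^d}1/u\le1+D$. The following facts are immediate from \eqref{eq:T}. The function $T_R(y)$ is increasing in $y$. As a function of $R$, it decreases for $R<y$ and increases for $R>y$. Moreover,
\begin{equation}\label{eq:Tfacts}
T_R(y)\ge\max\{y,\,R-\kappa/2\},\qquad T_R(R)=R,\qquad T_R(y-a)=T_{R+a}(y)-a .
\end{equation}
For a bounded random variable $Y$ and $R^*=\frac1t\log\E e^{tY}$, we have $\E\,T_R(Y)=T_R(R^*)$. Hence
\begin{equation}\label{eq:minR}
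\min_{R\in\R}\E\,T_R(Y)=\frac1t\log\E e^{tY},\qquad\text{attained at }R=R^*.
\end{equation}

\subsection{Proof of theorem \ref{thm:main} and corollary \ref{cor:general}}

We need three lemmas, which are proved in the next three subsections.

\begin{lemma}[Campbell, Ar{\i}kan]\label{lem:renyi}
Let $U$ take finitely many values.
\begin{enumerate}
\item[(a)] If $\sum_ue^{-\ell(u)}\le A$, then $H_\alpha(U)\le\E\,T_R(\ell(U))+\log A$ for every $R\in\R$.
\item[(b)] If the values are $1,2,\dots$ in order of decreasing probability, then $\frac1t\log\E U^t\le H_\alpha(U)$.
\end{enumerate}
\end{lemma}

\begin{lemma}[From a VAE to a code]\label{lem:extract}
Let $c\ge0$ be any measurable loss. Consider a VAE with constant variance $\Sigma$ and finite loss $\Lambda$. Put $R=-\frac12\log\det\Sigma$ and $b=\log(d+1)+5$. Then there are a map $U:\{0,1\}^d\to\{1,\dots,2^d\}$ and prototypes $p_u$ with
\[
\E\big[T_R(\log U-b)+c(X,p_U)\big]\le\Lambda .
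\]
\end{lemma}

\begin{lemma}[From a code to a VAE]\label{lem:build}
Let $U:\{0,1\}^d\to\{1,\dots,2^d\}$, and let the prototypes satisfy $0\le c(x,p_u)\le B$ for all $x$ and $u$, where $B\ge d$. Then some VAE with $\Sigma=\sigma^2I$ has loss at most
\[
\frac1t\log\E U^t+\E\,c(X,p_U)+C\big(\sqrt{\min\{\kappa,d\}\log B}+\log B\big).
\]
\end{lemma}

\begin{proof}[Proof of theorem \ref{thm:main}]
Given a VAE with finite loss $\Lambda$, take the code from lemma \ref{lem:extract}. Apply lemma \ref{lem:renyi}(a) with $\ell(u)=\log u-b$ and $A=e^b(1+D)$. This gives
\[
F_\kappa(P)\le H_\alpha(U)+\E\,c(X,p_U)\le\Lambda+b+\log(1+D)\le\Lambda+2\log(d+1)+5 .
\]

Conversely, let $U$ attain \eqref{eq:F}, with labels ordered by decreasing probability. Put $p_u=(1-\frac1d)\,\E[X\mid U=u]+\frac1{2d}$ coordinatewise. Then $c(x,p_u)\le B:=d\log(2d)$, and
\[
\E\,c(X,p_U)\le\sum_jH(X_j\mid U)-d\log(1-\tfrac1d)\le\sum_jH(X_j\mid U)+2 .
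\]
Lemmas \ref{lem:build} and \ref{lem:renyi}(b) give the upper bound.
\end{proof}

Corollary \ref{cor:general} follows from the same two steps. Its loss is already bounded, so the prototypes need no modification.

\subsection{Proof of lemma \ref{lem:renyi}}

Let $\pi_u=\Pr(U=u)$ and $M=\sum_u\pi_u^\alpha$, and note that $t\alpha=1-\alpha$.

(a) H\"older's inequality gives
\[
M=\sum_u\big(\pi_ue^{t\ell(u)}\big)^\alpha\big(e^{-\ell(u)}\big)^{1-\alpha}\le\big(\E e^{t\ell(U)}\big)^\alpha A^{1-\alpha}.
\]
Take logarithms, divide by $1-\alpha$ and use \eqref{eq:minR}.

(b) The ordering gives $u\,\pi_u^\alpha\le M$. Hence $\E U^t\le M^t\sum_u\pi_u^{1-t\alpha}=M^{1+t}$, and $(1+t)/t=1/(1-\alpha)$. \qed

\subsection{Proof of lemma \ref{lem:extract}}

After a rotation of the latent space, $\Sigma=\diag(\sigma_1^2,\dots,\sigma_\kappa^2)$. Let $\ell(x)$ be as in \eqref{eq:KL}. Since $\tr\Sigma/\kappa\ge(\det\Sigma)^{1/\kappa}$, we have $\ell(x)\ge0$.

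\paragraph{Step 1: Reference distributions.}
For $m=0,\dots,d$ put
\[
\nu_m=e^{t(m-R)},\qquad Q_m=\Nor\big(0,\diag(\max\{\sigma_k^2,\nu_m\})_{k\le\kappa}\big),\qquad Q=\frac1{d+1}\sum_{m=0}^dQ_m .
\]
Fix $x$ with $\ell(x)\le D$, and write $m=\lceil\ell(x)\rceil\le d$, $\nu=\nu_m$ and $\mu=\mu(x)$. By the definition of $\ell(x)$,
\begin{equation}\label{eq:energy}
\tr\Sigma+\|\mu\|^2\le\kappa\nu .
\end{equation}
We compare $Q_m$ with $\Nor(0,\nu I)$ coordinate by coordinate. They differ only where $\sigma_k^2>\nu$. There the divergence of $q_x$ from the first is $\mu_k^2/(2\sigma_k^2)$, and from the second it is at least $\mu_k^2/(2\nu)$. Therefore
\begin{equation}\label{eq:KLm}
\KL(q_x\|Q_m)\le\KL(q_x\|\Nor(0,\nu I))
=\frac12\Big(\frac{\tr\Sigma+\|\mu\|^2}{\nu}-\kappa\Big)+\frac\kappa2\log\nu+R\le m .
\end{equation}

\paragraph{Step 2: From the KL-divergence to a moment of order $t$.}
Let $r=dq_x/dQ_m$. Put $s_k=\sigma_k^2/\max\{\sigma_k^2,\nu\}\le1$ and $a_k=\mu_k/\sqrt{\max\{\sigma_k^2,\nu\}}$. By \eqref{eq:energy}, $\|a\|^2\le\kappa$. Write $Z\sim q_x$ as $Z_k=\mu_k+\sigma_kG_k$ with independent standard normal $G_k$. Then
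\[
\log r(Z)=\KL(q_x\|Q_m)+\sum_{k=1}^\kappa\xi_k,\qquad
\xi_k=a_k\sqrt{s_k}\,G_k-\tfrac12(1-s_k)(G_k^2-1).
\]
With $y=t(1-s_k)\in[0,t]$, a Gaussian integral gives
\[
\log\E e^{t\xi_k}=\frac{y-\log(1+y)}2+\frac{t^2a_k^2s_k}{2(1+y)}\le\frac{t^2}4+\frac{t^2a_k^2}2 .
\]
The sum over $k$ is at most $\frac34t^2\kappa=\frac32t$. With \eqref{eq:KLm} we obtain $\E\,r(Z)^t\le e^{t(m+3/2)}$.

Next, $\max\{1,r\}^t\le r^t+t(\log\frac1r)_+$, and $\E(\log\frac1{r(Z)})_+=\int r\,(\log\frac1r)_+\,dQ_m\le1/e$. Hence
\[
\E\max\{1,r(Z)\}^t\le e^{t(m+3/2)}(1+t/e)\le e^{t(\ell(x)+3)} .
\]
The density $r_x:=dq_x/dQ$ is at most $(d+1)r$. It follows that
\begin{equation}\label{eq:moment}
\E\,(1+r_x(Z))^t\le\big(2(d+1)\,e^{\ell(x)+3}\big)^t\qquad\text{whenever }\ell(x)\le D.
\end{equation}

\paragraph{Step 3: A common codebook.}
Let $Z_1,Z_2,\dots$ be independent with law $Q$, and let $\tau_1<\tau_2<\cdots$ be the points of an independent Poisson process of rate one. For every $x\in\{0,1\}^d$ put
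\[
K(x)=\arg\min_u\ \tau_u/r_x(Z_u).
\]
We use two known properties of this construction (\citealp{LA}; see also definition 1 and equation (25) of \citealp{Hill}):
\begin{itemize}
\item $Z_{K(x)}$ has law $q_x$.
\item Given $Z_{K(x)}=z$, the index $K(x)$ is geometric on $\{1,2,\dots\}$ with mean $\int\max\{r_x(z),r_x(z')\}\,Q(dz')\le1+r_x(z)$.
\end{itemize}
The second moment of a geometric variable is at most twice its squared mean. Since $t\le2$, Jensen's inequality gives
\[
\E\big[K(x)^t\mid Z_{K(x)}=z\big]\le\big(\sqrt2\,(1+r_x(z))\big)^t .
\]
By \eqref{eq:moment} and $2\sqrt2\,e^3\le e^5$, we get $\E K(x)^t\le e^{t(\ell(x)+b)}$ if $\ell(x)\le D$.

Put $K'(x)=\min\{K(x),2^d\}$. If $\ell(x)>D$, then $K'(x)\le e^{\ell(x)}$. So $\E K'(x)^t\le e^{t(\ell(x)+b)}$ holds for all $x$. By \eqref{eq:T} and \eqref{eq:KL}, this says
\[
\E\,T_R(\log K'(x)-b)\le T_R(\ell(x))=\KL(q_x\,\|\,\Nor(0,I)).
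\]
Add $\E\,c(x,p(Z_{K(x)}))$, which is the reconstruction error of the VAE at $x$, and average over $x\sim P$. The result is at most $\Lambda$. Hence some realization of $(Z_u,\tau_u)_{u\ge1}$ satisfies
\[
\sum_xP(x)\big[T_R(\log K'(x)-b)+c(x,p(Z_{K(x)}))\big]\le\Lambda .
\]
For this realization, let $U(x)$ be the rank of $K(x)$ among the at most $2^d$ distinct values of $K$, in increasing order, and let $p_{U(x)}=p(Z_{K(x)})$. Then $U\le K'$, and the lemma follows because $T_R$ is increasing. \qed

\subsection{Proof of lemma \ref{lem:build}}

Put $\omega=\log B$ and $s=\sqrt{2\omega\min\{\kappa,2D\}}$. For each label $u$ define
\[
\theta_u=\log u+3\omega,\qquad J_u=\theta_u+s+9\omega,\qquad \eta_u=e^{tJ_u}-1 .
\]
Draw independent codewords $m_u\sim\Nor(0,\eta_uI)$. Let $R=\frac1t\log\E e^{tJ_U}$ and $\sigma^2=e^{-tR}$, and use the encoder $q_x=\Nor(\sigma m_{U(x)},\sigma^2I)$.

\paragraph{The KL term.}
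Averaged over the codewords and over $X$, it equals
\[
R+\frac\kappa2\,\E\big[\sigma^2(1+\eta_U)-1\big]=R=\frac1t\log\E U^t+s+12\omega .
\]

\paragraph{The decoder.}
It computes $Y=Z/\sigma=m_U+G$, where $G\sim\Nor(0,I)$. With $f_v$ the density of $\Nor(0,vI)$, put
\[
i_u(y)=\log\frac{f_1(y-m_u)}{f_{1+\eta_u}(y)} .
\]
The decoder outputs $p_u$ for the smallest $u$ with $i_u(Y)>\theta_u$, and an arbitrary prototype if there is none. We condition on $U=u$ and bound the two possible errors.

First, let $u'\ne u$. Then $m_{u'}$ is independent of $Y$, and $\E e^{i_{u'}(y)}=1$ for every $y$. By Markov's inequality, some wrong label passes its test with probability at most
\[
\sum_{u'}e^{-\theta_{u'}}\le(1+D)/B^3\le1/B .
\]

Second, for the correct label,
\[
i_u(Y)-J_u=\frac12\sum_{k=1}^\kappa(\tilde Y_k-G_k)(\tilde Y_k+G_k),\qquad \tilde Y=Y/\sqrt{1+\eta_u}.
\]
The variables $\tilde Y_k$ and $G_k$ are jointly normal with unit variances and correlation $(1+\eta_u)^{-1/2}$. So their difference and their sum are independent. The right side therefore has the law of $\rho\sum_kG'_kG''_k$, with independent standard normal $G'_k,G''_k$ and $\rho^2=1-e^{-tJ_u}$. Put $V=\kappa\rho^2\le\min\{\kappa,2J_u\}$. For $0<\lambda<1$,
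\[
\log\E e^{-\lambda(i_u(Y)-J_u)}=-\frac\kappa2\log(1-\lambda^2\rho^2)\le\frac{V\lambda^2}{2(1-\lambda)} .
\]
Chernoff's bound for such sub-gamma variables \citep[section 2.4]{BLM} gives
\[
\Pr\big(i_u(Y)\le J_u-\sqrt{2V\omega}-\omega\big)\le e^{-\omega}=1/B .
\]
We claim that $\sqrt{2V\omega}\le s+8\omega$. If $\kappa\le2D$, this follows from $V\le\kappa$. Otherwise $s^2=4D\omega$, and $J_u\le D+s+12\omega$ gives $2V\omega\le s^2+4s\omega+48\omega^2\le(s+8\omega)^2$. Hence $\Pr(i_u(Y)\le\theta_u)\le1/B$.

The decoder thus outputs $p_U$ except with probability at most $2/B$, and the average reconstruction error is at most $\E\,c(X,p_U)+2$. For some choice of the codewords, the total loss is at most its average. \qed

\subsection{Random lists}

The lower bounds in theorem \ref{thm:price} and proposition \ref{prop:noise} use data in which no prototype fits unusually many points. Call a list $x^{(1)},\dots,x^{(N)}\in\{0,1\}^d$ with $1\le N\le2^d$ \emph{generic} if
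\[
\#\{i:\ c(x^{(i)},p)\le s\}\le2Ne^{s-D}+3d^2\qquad\text{for all }p\in[0,1]^d\text{ and }s\ge0 .
\]

\begin{lemma}\label{lem:lists}
\leavevmode
\begin{enumerate}
\item[(a)] A list of independent uniform points is generic with probability at least $1-e^{-d^2}$.
\item[(b)] Let $P=\sum_k\pi_kP_k$, where $P_k$ is the empirical distribution of a generic list of length $N_k$. Put $a=5+\log\big(5d^3(d+1)\big)$. Every VAE with constant variance $\Sigma$ has loss at least
\[
\sum_k\pi_k\min\{T_{R+a}(\log N_k),\,D\}-a-1,\qquad\text{where }R=-\tfrac12\log\det\Sigma .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $\sum_xe^{-c(x,p)}=1$, the set $\{x:c(x,p)\le s\}$ has at most $e^s$ elements. It is the intersection of the cube with a half-space, because infinite summands of $c$ may be replaced by $s+1$. Half-spaces have VC dimension $d+1$. By the Sauer--Shelah lemma there are at most $(2^d+1)^{d+1}\le e^{2d^2}$ such sets.

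For a fixed set, the number $M$ of list entries in it is binomial, and $\E e^M\le e^{(e-1)\E M}$. Hence $\Pr(M>2\,\E M+3d^2)\le e^{-3d^2}$. A union bound proves (a).

(b) Put $\Delta=\log(5d^3)$, so that $a=b+\Delta$, and let $R'=R+a$. By lemma \ref{lem:extract} and \eqref{eq:Tfacts}, a finite loss is at least $\E\,\Phi-a$ for some code, where
\[
\Phi=T_{R'}(\log U+\Delta)+c(X,p_U)\ge0 .
\]
Fix $k$, let $X\sim P_k$ and put $h=\log N_k$. Consider the event
\[
\mathcal B=\{\log U+\Delta<h\ \text{ and }\ \log U+\Delta+c(X,p_U)<D\}.
\]
We sum over the possible labels and use that the list is generic:
\[
P_k(\mathcal B)\le\sum_{u<e^{h-\Delta}}\Big(\frac{2e^{-\Delta}}u+\frac{3d^2}{N_k}\Big)\le e^{-\Delta}\big(2(1+D)+3d^2\big)\le\frac1d .
\]
Outside $\mathcal B$, one of its two inequalities fails. If the first fails, then $\Phi\ge T_{R'}(h)$. If the second fails, then $\Phi\ge D$, because $T_{R'}(y)\ge y$. Therefore the mean of $\Phi$ under $P_k$ is at least $\min\{T_{R'}(h),D\}-D/d$. Averaging over $k$ proves (b).
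\end{proof}

\subsection{Proof of theorem \ref{thm:price}}

Put $g(h,R)=\min\{T_R(h),D\}-h$. Dividing $h$, $R$ and $\kappa$ by $D$ shows that
\[
D\,w(\kappa/D)=\sup_h\min_{0\le R\le D}\E\,g(h,R),
\]
where $h$ now takes values in $[0,D]$.

\paragraph{Upper bound.}
Given $P$, let $\imath(x)=-\log P(x)$ and $h=\min\{\imath(X),D\}$, so that $\E h\le H(P)$. Fix $R\in[0,D]$ and let $k=\lfloor R/\log2\rfloor$. We use two disjoint kinds of labels.
\begin{itemize}
\item If $T_R(\imath(x))\le D$, then $x$ gets a label of its own, with length $\ell=\imath(x)$ and prototype $x$. Here $\imath(x)\le D$, so $T_R(\ell)+c=\min\{T_R(h),D\}$.
\item Otherwise the label consists of the first $k$ bits of $x$ and has length $\ell=k\log2$. The prototype has these bits, and $1/2$ in all other coordinates. Here $\min\{T_R(h),D\}=D$, and $T_R(\ell)+c\le R+D-k\log2\le D+\log2$.
\end{itemize}
These lengths satisfy $\sum_ue^{-\ell(u)}\le2$. By lemma \ref{lem:renyi}(a),
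\[
F_\kappa(P)-H(P)\le\E\,g(h,R)+2\log2 .
\]
Minimize over $R$ and apply theorem \ref{thm:main}.

\paragraph{Lower bound.}
Given a random $h\in[0,D]$, let $\pi_k=\Pr(\lceil h/\log2\rceil=k)$ for $k=0,\dots,d$. Choose a generic list of length $2^k$ for each $k$, and let $P=\sum_k\pi_kP_k$. Then $H(P)\le\E h+\log2+\log(d+1)$. Since $T_R$ is increasing, lemma \ref{lem:lists}(b) gives
\[
\Lambda_\kappa(P)-H(P)\ge\inf_{R\in\R}\E\,g(h,R)-C\log d .
\]
Moving $R$ to the nearest point of $[0,D]$ does not increase $T_R(h)$. So the infimum may be restricted to this interval. Now take the supremum over $h$.

\paragraph{The function $w$.}
From here on we use the scaled variables, so $D=1$ and $t=2/\gamma$. As $\varphi$ is convex with $\varphi(0)=0$, the quantity $\varphi(ty)/t$ is nondecreasing in $t$. Hence $w$ is nonincreasing.

\emph{Small $\gamma$.} Let $g_0(h,R)=1-h-(1-R)\mathbf 1\{h\le R\}$ and $\theta=\frac\gamma2\log(1+\frac2\gamma)$. For $R\in[0,1]$ we have $T_R(h)\le R$ if $h\le R$, and $T_R(h)\ge1$ if $h\ge R+\theta$. Moreover $T_R(h)\ge R-\gamma/2$ for all $h$. Therefore
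\[
g_0\big(h,\min\{R+\theta,1\}\big)-\theta-\gamma/2\le g(h,R)\le g_0(h,R).
\]
So $w(\gamma)$ tends to $\sup_h\inf_R\E\,g_0(h,R)$ as $\gamma\to0$.

With $y=1-h$ and $r=1-R$, we have $g_0=y-r\mathbf 1\{y\ge r\}$. This is the game of \citet{BS}, whose value is $1/e$. Indeed, if $\Pr(y\ge r)=\min\{1,1/(er)\}$ for $r\in(0,1]$, then $\E y=2/e$ and $r\Pr(y\ge r)\le1/e$ for all $r$. So the value is at least $1/e$. If instead $r$ is drawn with density $1/r$ on $[1/e,1]$, the mean of $g_0$ is $y-(y-1/e)_+\le1/e$ for every $y$. So the value is at most $1/e$.

\emph{Large $\gamma$.} By \eqref{eq:minR} and Hoeffding's lemma,
\[
\min_{0\le R\le1}\E\,g(h,R)\le\frac1t\log\E e^{t(h-\E h)}\le\frac t8=\frac1{4\gamma}.
\]
Conversely, fix $\eta\in(0,1)$ and let $h$ be uniform on $\{0,1-\eta\}$. Uniformly in $R\in[0,1]$,
\[
\varphi(t(h-R))/t=\big(1+O(1/\gamma)\big)(h-R)^2/\gamma .
\]
For large $\gamma$ this is smaller than $\eta\le1-h$, so it equals $g(h,R)$. Since $\E(h-R)^2\ge(1-\eta)^2/4$, we get $\liminf_{\gamma\to\infty}4\gamma\,w(\gamma)\ge(1-\eta)^2$. Letting $\eta\to0$ gives $4\gamma\,w(\gamma)\to1$. By monotonicity, $w$ is positive everywhere.

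The asymptotic statements about $\Gamma_{\kappa,d}$ follow because $\err=O(\sqrt{d\log d})$. \qed

\subsection{Proof of proposition \ref{prop:free}}

Let $B=d\log(2d)$ and $s=\sqrt{2\log B}\ge1$. In both parts we assign disjoint intervals to the points $x$ in the support of $P$. The encoder $q_x$ is centred in the interval of $x$, which extends $s$ standard deviations to each side. The decoder outputs $\tilde x=(1-\frac1d)x+\frac1{2d}$ on this interval, and $(\frac12,\dots,\frac12)$ outside all intervals.

Then $c\le B$ always, and $c(x,\tilde x)\le1$. The variable $Z$ leaves the correct interval with probability at most $2e^{-s^2/2}=2/B$. So the reconstruction error is at most $3$, and it remains to bound the KL term.

(a) Partition $[0,1]$ into intervals of lengths $P(x)$, so that $\sigma(x)=P(x)/(2s)$. Since $\mu(x)^2+\sigma(x)^2\le1$, the KL term at $x$ is at most $-\log\sigma(x)=-\log P(x)+\log(2s)$.

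(b) Let $u(x)$ be the rank of $x$ by decreasing probability, so that $u(x)\le\min\{1/P(x),2^d\}$. Take $\sigma=1$ and $\mu(x)=2s\,u(x)$. The differential entropy of $q_x$ exceeds $\log2$, and $\E|Z|\le\mu(x)+1$. By Jensen's inequality, the KL term at $x$ is at most
\[
\log(e+\mu(x)+1)+2\log\log(e+\mu(x)+1)\le-\log P(x)+C\log d .
\]
Averaging over $x$ completes the proof. \qed

\subsection{Proof of corollary \ref{cor:size}}

(a) The first inequality is theorem \ref{thm:main} with $U=X$. For the second, apply lemma \ref{lem:renyi}(a) with $\ell=\imath=-\log P$ and $A=1$. By \eqref{eq:minR} and Hoeffding's lemma,
\[
H_\alpha(X)\le\frac1t\log\E e^{t\,\imath(X)}\le H(X)+\frac{ts^2}8=H(X)+\frac{s^2}{4\kappa}.
\]

(b) Choose $m$ with $d<2^m\le2d$, and distinct nonzero vectors $a_1,\dots,a_d\in\mathbb F_2^m$. Let $\zeta$ be uniform on $\mathbb F_2^m$ and independent of $X$. Let $P'$ be the law of the vector with coordinates $X_j+\langle a_j,\zeta\rangle\bmod2$. These coordinates are fair and pairwise independent, and $H(P')\le H(P)+\log(2d)$.

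Flipping a fixed set of coordinates does not change $\Lambda_\kappa$. The loss of a VAE under $P'$ is an average of its losses under flipped copies of $P$. Hence $\Lambda_\kappa(P')\ge\Lambda_\kappa(P)$. \qed

\subsection{Proof of proposition \ref{prop:strings}}

Put $h=L\log2$. Then $H(P)=\E h+H(L)=\E h+O(\log d)$. The derivative of $T_R$ equals $2$ at $R+\frac\kappa2\log2$. By convexity and \eqref{eq:T},
\begin{equation}\label{eq:psi}
\min_{y\in\R}\big\{T_R(y)+2(h-y)_+\big\}=h+\psi_\kappa(h-R),
\end{equation}
and the minimum is attained at $y^*=\min\{h,\,R+\frac\kappa2\log2\}$. By theorem \ref{thm:main}, it suffices to show that $F_\kappa(P)=\E h+\min_R\E\,\psi_\kappa(h-R)+O(\log d)$.

\emph{Upper bound.} The function $\psi_\kappa$ decreases on $(-\infty,0]$ and increases on $[0,\infty)$. So a minimizing $R$ is nonnegative, and $y^*\ge0$. Let $U$ consist of $L$ and the first $k=\lfloor y^*/\log2\rfloor$ letters, and give it the length $\ell=k\log2$. Then $\sum_ue^{-\ell(u)}\le n+1$. Each remaining letter occupies two coordinates and costs $2\log2$. By lemma \ref{lem:renyi}(a),
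\[
F_\kappa(P)\le\E\big[T_R(y^*)+2(h-y^*)\big]+2\log2+\log(n+1).
\]
Now use \eqref{eq:psi}.

\emph{Lower bound.} Take an optimal code with labels ordered by decreasing probability. By lemma \ref{lem:renyi}(b) and \eqref{eq:minR}, there is an $R$ with $F_\kappa(P)\ge\E[T_R(\log U)+c(X,p_U)]$. For any $p$ and any fixed length $L$, the Cauchy--Schwarz inequality gives
\[
\sum_{x\text{ of length }L}e^{-c(x,p)/2}\le\prod_{i=1}^L\Big(\sqrt{p_{2i-1}(1-p_{2i})}+\sqrt{(1-p_{2i-1})p_{2i}}\Big)\le1 .
\]
Let $\xi=h-\log U-c(X,p_U)/2$. Given $L$, each string has probability $e^{-h}$. Hence $\E[e^\xi\mid L]\le\sum_u1/u\le1+D$, and Jensen's inequality gives $\E\,\xi_+\le\log(2+D)$. Since $c(X,p_U)\ge2(h-\log U)_+-2\xi_+$, equation \eqref{eq:psi} yields
\[
F_\kappa(P)\ge\E h+\E\,\psi_\kappa(h-R)-2\log(2+D).
\]
This is the required lower bound. \qed

\subsection{Proof of proposition \ref{prop:noise}}

By lemma \ref{lem:lists}(a), the training list is generic with the stated probability. In lemma \ref{lem:lists}(b), the assumption on $\Sigma$ gives $R+a\le R_0:=\frac\kappa2\log d+a$. We have $e^a\le Cd^4$ and $1+2D/\kappa\le2d$. So the assumption on $N$ implies
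\[
\log N\ge R_0+\frac\kappa2\log\Big(1+\frac{2D}\kappa\Big).
\]
Hence $T_{R+a}(\log N)\ge T_{R_0}(\log N)\ge R_0+D\ge D$. By lemma \ref{lem:lists}(b), the training loss is at least $D-a-1$. \qed

\end{document}
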